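# The Exact Distance and Anytime Exponent of Linear Tree Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable plant can be stabilized across a noisy link by a causal (tree) code whose error probability falls exponentially with the decoding delay. Random linear time-invariant codes have this property. We show that no linear code, time-invariant or not, improves on their asymptotic distance or exponent. First, over every finite field, the largest asymptotic relative distance of a linear tree code of a given rate is exactly the Gilbert–Varshamov distance. Second, consider any noisy memoryless binary-input output-symmetric channel with a finite output alphabet, used with uniform messages and without feedback. At every rate below capacity, the largest anytime exponent of a linear tree code equals the larger of the expurgated and random-coding exponents. Nonlinear codes are not covered.

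## I. Introduction

A controller that observes an unstable plant through a noisy link pays for old decoding errors more dearly than for recent ones, because the plant amplifies them. It therefore needs a causal code whose error probability decays exponentially with delay. Sahai and Mitter [1] showed that the exponent of this decay, the *anytime exponent*, governs moment stabilization. The corresponding combinatorial objects are Schulman's tree codes [2].

Sukhavasi and Hassibi [3] proved that random linear time-invariant (LTI) tree codes attain the Gilbert–Varshamov (GV) distance and the expurgated and random-coding exponents. Pudlák [4] studied the existence of general linear tree codes. Khina, Halbawi and Hassibi [5] showed that LTI codes remain anytime reliable under sequential decoding. They also observed that, in the anytime regime, random time-varying and time-invariant codes obey the same error bound. Explicit asymptotically good tree codes have recently been constructed [6], [7].

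These are all achievability results, and they leave open whether a well-designed code can beat a random one. The sphere-packing bound for decoding with delay [8], [9] settles this only above the critical rate. For block codes, the reliability function is known on a somewhat larger interval for some channels [10], but remains unknown at low positive rates. Moreover, linear block codes *do* beat the GV bound over square fields of size at least 49 [11].

In this work we prove matching converses for all linear tree codes, at all rates. The reason that tree codes admit an exact answer is that they must be good at every delay simultaneously.

The proof borrows several ideas. Lemma 3 adapts Hochman's principle that an entropy which has converged across scales cannot grow under convolution [12]; a function-field version appears in [13]. Lemma 1 uses the random-cluster representation and the FKG inequality [14], [15]. The puncturing step is an area-theorem argument [16]. Section V combines Pinsker's change of measure [8] with list counting in the spirit of [17], [18].

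## II. Problem Setup and Main Results

A *linear tree code* of rate $R=k/n\in(0,1)$ over $\mathbb F_q$ maps message blocks $b_t\in\mathbb F_q^k$ to
$$c_t=G_{t,1}b_1+\dots+G_{t,t}b_t\in\mathbb F_q^n .$$
The matrices are arbitrary. The code is LTI if $G_{t,i}=G_{t-i+1}$. Write $H_q$ for the $q$-ary entropy function, $\delta_{\rm GV}(R)=H_q^{-1}(1-R)$, and $|x|$ for Hamming weight.

**Definition 1.** Let $N_{t,d}(\delta)$ count the messages $(b_t,\dots,b_{t+d-1})$ with $b_t\ne0$, preceded by zeros, whose output in these $d$ steps has weight at most $\delta nd$. The *asymptotic distance* is the supremum of those $\delta$ for which there is a $d_0$ with $N_{t,d}(\delta)=0$ for all $t$ and all $d\ge d_0$.

**Theorem 1.** *Let $0<\delta\le1-1/q$ and $0\le\alpha<H_q(\delta)-(1-R)$. Every linear tree code of rate $R$ over $\mathbb F_q$ satisfies*
$$\sup_t N_{t,d}(\delta)\ge q^{\alpha nd}\quad\text{for infinitely many }d .$$
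*In particular, its asymptotic distance is at most $\delta_{\rm GV}(R)$.*

This distance is attained. In an LTI code with uniformly random $G_2,G_3,\dots$, the count $N_{t,d}(\delta)$ does not depend on $t$ and has mean at most $q^{n+nd(H_q(\delta)-1+R)}$. For $\delta<\delta_{\rm GV}(R)$, the Borel–Cantelli lemma applies.

Now let $q=2$, and let the message blocks be independent and uniform. The channel $w$ is memoryless and has a finite output alphabet, with $w(y|1)=w(-y|0)$. There is no feedback. We assume that $\zeta=\sum_y\sqrt{w(y|0)w(y|1)}$ lies in $(0,1)$.

**Definition 2.** A code is *anytime reliable with exponent* $\beta>0$ if there are a decoder and a constant $K$ with the following property. For all $t$ and $d$, the probability that the earliest wrongly estimated block at time $t$ is $b_{t-d}$ is at most $K2^{-\beta nd}$.

Let $E_G$ be Gallager's random-coding exponent, $R_0=1-\log_2(1+\zeta)$ the cutoff rate, and $R_{\rm cr}$ the critical rate [19]. With $R_x=1-H_2(\zeta/(1+\zeta))\le R_{\rm cr}$, put
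$$E^*(R)=\begin{cases}\delta_{\rm GV}(R)\log_2(1/\zeta),&R\le R_x,\\ E_G(R),&R\ge R_x.\end{cases}$$
At rates below capacity, LTI codes achieve every positive $\beta<E^*(R)$ [3, Th. 6.2].

**Theorem 2.** *If a binary linear tree code of rate $R$ below capacity is anytime reliable over $w$ with exponent $\beta$, then $\beta\le E^*(R)$.*

Both theorems rest on a statement about block codes: some word must *begin* at GV density.

**Theorem 3.** *Let $0<\delta\le1-1/q$, $R>1-H_q(\delta)$ and $d_0\ge1$. For all sufficiently large $T$, every linear code $C\subseteq\mathbb F_q^{[0,T)}$ of dimension at least $RT$ has a nonzero word $c$, with first nonzero position $i$, such that $|c_{[i,i+d)}|\le\delta d$ for some $d_0\le d\le T-i$.*

## III. Preliminaries

In Sections III and IV, logarithms are to base $q$. A *subspace* means an additive subgroup, and $\dim V=\log|V|$. Bases and linear maps are over the prime field. Inside an entropy, $X+V$ denotes $X$ plus an independent uniform element of $V$.

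### A. Stationary Codes

A *code* is a family of subspaces $C_I\subseteq\mathbb F_q^I$, indexed by the finite intervals of $\mathbb Z$. We require that, when $J$ immediately follows $I$, restriction maps $C_{I\cup J}$ onto $C_I$ with kernel $\{0\}\times C_J$. Its *words* are the sequences that vanish before some $i$ and whose restriction to each $[i,j)$ lies in $C_{[i,j)}$.

Thus $C_I$ consists of the restrictions of the words that vanish before $I$. Any additive group of sequences, each vanishing far to the left, defines a code in this way. We write $C|_I$ for the restrictions of *all* words. Each $C_I$ has an *echelon basis*, in which the leading symbols of the generators starting at $i$ form a basis of $C_{\{i\}}$.

An *environment* is an invertible ergodic probability-preserving system. All objects below are *stationary*, meaning measurable shift-equivariant functions of the environment. We may pass to ergodic extensions, for example by adjoining i.i.d. variables. Entropies are computed with the environment fixed. The rate of a stationary code is $R(C)=\mathbb E\dim C_{\{0\}}$.

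A *partition* divides $\mathbb Z$ into intervals of bounded length. For large $N$ it has a coarsening with all lengths in $[N,3N]$: use i.i.d. priorities to select a maximal $N$-separated set of cut points. We call these *long* coarsenings. We use three kinds of objects.

- A *block space* $U$ assigns a subspace $U_B\subseteq\mathbb F_q^B$ to each block of a partition. On a union of blocks it is the product of these subspaces.
- A *block law* $X$ on $U$ consists of independent variables $X_B\in U_B$ on the blocks of a coarsening.
- A *check space* $S$ on $U$ assigns a space $S_B$ of linear functionals on $U_B$ to each block of a coarsening. We write $S(x)$ for their values and $S^\perp\subseteq U$ for their common kernel.

When a block law and a check space appear together, their partitions are nested. The symbols $\dim U$, $\dim S$, $H(X)$, $D(X\|X')$ and the mean weight $\operatorname{wt}(X)$ denote densities per coordinate. For a code $C\subseteq U$, define
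$$\Delta_X(S)=\dim S-H(S(X)),\qquad \Delta_X(C)=\lim\frac{\dim U_I-H(X_I+C_I)}{|I|},$$
$$r_C(S)=\lim\frac{\dim S_I(C_I)}{|I|}.$$
The limits are over growing unions of blocks. They exist and are constant by Kingman's subadditive ergodic theorem, since the entropy and the rank are superadditive. These quantities change by $O(1)$ when an endpoint moves to the next cut point. Hence the same limits are obtained by averaging over the blocks of long coarsenings: round the endpoints to a grid of mesh $\theta N$, and let $N\to\infty$ and then $\theta\to0$.

The deficiency $\Delta_X(S)$ is nonnegative and increases with $S$. The rank $r_C$ is increasing and submodular, and
$$r_C(S)=R(C)-R(C\cap S^\perp)\le\dim S. \tag{1}$$
To see the equality, compute $\dim(C_I\cap S_I^\perp)$ by summing over leading positions. As the right end of $I$ recedes, the space of leading symbols at $i$ decreases to $(C\cap S^\perp)_{\{i\}}$, by compactness.

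### B. Weight Enumerators

Given *activities* $z_i\in(0,1]$, put $z^x=\prod_{i:x_i\ne0}z_i$ and $Z(E)=\sum_{x\in E}z^x$. A subspace $U$ is *$\sigma$-spread* if $Z(V)\le q^{-\sigma\dim(U/V)}Z(U)$ for every subspace $V\subseteq U$.

**Lemma 1.** *Let $V\subseteq U\subseteq\mathbb F_q^I$ be subspaces, and let $x\in\mathbb F_q^I$.*

*(a) $Z(V+x)\le Z(V)$.*

*(b) $Z(V)/Z(U)$ is nonincreasing in each $z_i$.*

*(c) $Z(V+x)/Z(U+x)\le Z(V)/Z(U)$.*

*(d) Products of $\sigma$-spread spaces are $\sigma$-spread. For $\sigma>0$ there is $K=K(q,\sigma)\ge1$ such that, if $U$ is $\sigma$-spread and $x\in U$, then $Z(V+x)\ge q^{-K\dim(U/V)}Z(U)$.*

*Proof.* Let the random set $A$ contain each $i$ independently with probability $z_i$. Let $V[A]$ be the subspace of words of $V$ supported in $A$. Then
$$Z(V+x)=\mathbb E\big[\,|V[A]|\;\mathbf 1\{x\in V+\mathbb F_q^A\}\big].$$
Let $P_V$ be the law of $A$ reweighted by $|V[A]|$. We obtain
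$$\frac{Z(V+x)}{Z(V)}=P_V(x\in V+\mathbb F_q^A),\qquad \frac{Z(U)}{Z(V)}=\mathbb E_V\big|(V+U[A])/V\big|. \tag{2}$$
This proves (a).

Since $|V[A\cup A']|\,|V[A\cap A']|\ge|V[A]|\,|V[A']|$, the FKG inequality [15] applies: increasing functions of $A$ are positively correlated under $P_V$. Both the event and the cardinality in (2) are increasing. Raising $z_i$ reweights $P_V$ by an increasing function, which proves (b). The ratio $Z(U+x)/Z(V)$ is at least the $P_V$-expectation of the cardinality times the indicator of the event, which proves (c). FKG also gives
$$Z(V+x+x')\,Z(V)\ge Z(V+x)\,Z(V+x'). \tag{3}$$

For (d), first let $V\subseteq U_1\times U_2$ have projection $V_1$ to $U_1$, with kernel $V_2\subseteq U_2$. By (a), $Z(V)\le Z(V_1)Z(V_2)$, so products are spread.

For the lower bound we induct on $m=\dim(U/V)$, the case $m=0$ being trivial. Positive dimensions are at least $\log 2$. So there is $K_0=K_0(q,\sigma)>0$ with
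$$q^{(2-K_0)m}+q^{\sigma m/2}<q^{\sigma m}\qquad\text{for all possible }m>0 .$$
Call a coset of $V$ *rare* if its enumerator is below $q^{-K_0m}Z(V)$. By (2), the space $V+U[A]$ contains a rare coset with probability at most $q^{(1-K_0)m}$. The expectation in (2) is at least $q^{\sigma m}$. Hence some $V'=V+U[A]$ contains no rare coset and has codimension $m'\le(1-\sigma/2)m$ in $U$.

By induction and pigeonhole, some $x'\in V'+x$ has $Z(V+x')\ge q^{-m-Km'}Z(U)$. Since $x-x'\in V'$, (3) gives $Z(V+x)\ge q^{-(K_0+1)m-Km'}Z(U)$. Take $K=\max\{1,2(K_0+1)/\sigma\}$. ∎

Part (a) and the Gibbs variational inequality give, for any random $X$,
$$\log Z(V)\ge H(X\mid X\bmod V)+\mathbb E\log z^X. \tag{4}$$

### C. Two Entropy Inequalities

**Lemma 2.** *Let $\Lambda$ be a linear map on a finite space $\prod_t\mathcal M_t$. Let $M=(M_t)$ and $X$ be independent random elements of its domain and its finite target space. Put*
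$$\epsilon_t=\mathbb E\big[\,|\mathcal M_t|\min_vP(M_t=v\mid M_{<t})\big].$$
*There are numbers $e_t\in[0,\dim\mathcal M_t]$, not depending on the law of $M$, such that*
$$\sum_te_t=H(X+\operatorname{im}\Lambda)-H(X),\qquad H(X+\Lambda M)-H(X)\ge\sum_t\epsilon_te_t .$$

*Proof.* Conditioning on $X\bmod\operatorname{im}\Lambda$ and translating, we may assume $X\in\operatorname{im}\Lambda$. Let $\hat X$ be a uniformly chosen preimage of $X$, and put $e_t=\dim\mathcal M_t-H(\hat X_t\mid\hat X_{<t})$. The entropies of $\hat X$ and $\hat X+M$ exceed those of their images by $\dim\ker\Lambda$. By the chain rule and concavity,
$$H(\hat X+M)\ge\sum_tH(\hat X_t+M_t\mid\hat X_{<t},M_{<t})\ge H(\hat X)+\sum_t\epsilon_te_t.\qquad∎$$

We also use Marton's transportation inequality [20]. Divide $J$ into blocks $B$ of length at most $\ell$, and let $y$ be uniform on a product of sets, one for each block. Suppose that changing block $B$ changes a function $f$ by at most $|B|$. If $Y$ takes values in the same product and $H(Y)=H(y)-\partial$, then
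$$|\mathbb Ef(Y)-\mathbb Ef(y)|\le\sqrt{\ell\,|J|\,\partial\ln q}. \tag{5}$$

## IV. The Distance of Linear Tree Codes

We will build a light word greedily, one interval at a time. This works if the coset that the past imposes on the next interval looks random, and if a random coset contains a light word. Finitely supported parity checks obstruct both requirements. We absorb the short checks into a block space, and remove almost all the long ones by puncturing.

Suppose that Theorem 3 fails, with parameter $\delta'$, for arbitrarily large $T$. Extend each offending code by zero and shift it uniformly at random. The space of codes is compact, so we can take a weak limit and then an ergodic component of rate at least $R$. This gives a stationary code $C$ such that
$$|c_{[i,i+d)}|>\delta'd\quad\text{whenever a word }c\text{ starts at }i\text{ and }d\ge d_0. \tag{6}$$
Fix $0<\delta<\delta'$ with $R(C)>1-H_q(\delta)$. We shall show that $\delta'\le\delta+O(\epsilon)$ for every small $\epsilon>0$, which is a contradiction. Constants in $O(\epsilon)$ depend only on $q$ and $\delta$.

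### A. Deficiency Is Witnessed by Finite Checks

**Lemma 3.** *Let $C\subseteq U$ be any stationary code, and let $X$ be a block law with full support on $U$. For every $\tau>0$ there is a check space $S$, on a coarsening of the partition of $X$, with*
$$\Delta_X(S)\ge r_C(S)+\Delta_X(C)-\tau .$$

*Proof. Step 1: the undecodable subcode.* Fix the environment. Draw $c$ uniformly from the compact group of words that vanish before $i$, and observe the whole sequence $Y=c+X$. For $v\in C_{[i,j)}$, the posterior probability of the prefix $c_{[i,j)}+v$ is almost surely
$$\lim_{T\to\infty}\frac{\sum_{u\in C_{[i,T)}:\,u_{[i,j)}=v}p(X-u)}{\sum_{u\in C_{[i,T)}}p(X-u)} .$$
Here $T$ runs over cut points, and $p$ is the law of $X$ on the blocks meeting $[i,T)$.

By full support, changing finitely many blocks of $X$ changes these ratios by bounded factors. By Kolmogorov's zero–one law, the set $\Gamma_{[i,j)}$ of those $v$ with a positive limit depends only on the environment. The posterior support is $c_{[i,j)}+\Gamma_{[i,j)}$. Each point of this support is the true prefix with positive conditional probability, so $\Gamma_{[i,j)}$ is a subgroup. Summing posteriors over extensions, and conditioning on an initial segment, shows that these subgroups form a code $\Gamma\subseteq C$.

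The observation determines $c\bmod\Gamma$. Hence the experiments with $C$ and with $\Gamma$ have the same posteriors up to translation. By the chain rule and stationarity, the equivocation per coordinate is $\mathbb E\,H(c_i\mid Y)$, so it is the same for both codes. For $C$ it also equals $R(C)+H(X)-\dim U+\Delta_X(C)$, and likewise for $\Gamma$. Therefore
$$\Delta_X(\Gamma)=\Delta_X(C)+R(C)-R(\Gamma). \tag{7}$$
In the experiment with $\Gamma$, the stationary quantity
$$\bar\epsilon_i=\mathbb E_Y\big[\,|\Gamma_{\{i\}}|\min_{v\in\Gamma_{\{i\}}}P(c_i=v\mid Y)\big]$$
is almost surely positive.

*Step 2: block syndromes reveal little.* For a check space $S$, let $\Phi(S)$ be the density of the mutual information between a uniform $c\in\Gamma_I$ and $S(c+X_I)$. It exists by superadditivity and increases with $S$.

On a long coarsening, let $S_0$ consist of all checks that annihilate $\Gamma_J$ in each block $J$. Then $\Delta_X(S_0)\ge\Delta_X(\Gamma)$, and the difference tends to zero as the blocks grow.

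Let $I$ be a union of these blocks, let $c$ be uniform on $\Gamma_I$, and put $Y=c+X_I$. With $X'$ an independent copy of $X_I$,
$$H(S_0(c+X')\mid Y)\le\sum_{J\subseteq I}H\big(S_0(c_J+X'_J)\mid Y_{<J}\big)=H(Y)-\dim\Gamma_I .$$
So $H(S_0(c+X')\mid Y)-H(S_0(X'))$ has upper density at most $\Delta_X(S_0)-\Delta_X(\Gamma)$.

Apply Lemma 2, conditionally on $Y$, to the echelon coefficients of $c$ grouped by leading position. The mean of the resulting $\epsilon_i$ is at least $\bar\epsilon_i$, because a minimum of probabilities is concave and we now observe less. Thus, for every $u>0$,
$$\Phi(S_0)\le\frac{\Delta_X(S_0)-\Delta_X(\Gamma)}u+P(\bar\epsilon_0<u).$$
We may therefore arrange that $\Phi(S_0)\le\tau^2$, where we assume $\tau<1$.

*Step 3: reducing the rank.* Given $S_j$, take a long coarsening. In each of its blocks $I$, let $S_{j+1}$ consist of the checks of $S_j$ that annihilate $\Gamma_I$. For sufficiently long blocks, the following hold up to errors of at most $\tau^2$:
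$$\dim S_{j+1}=\dim S_j-r_\Gamma(S_j),\qquad\Delta_X(S_{j+1})=\Delta_X(S_j)-\Phi(S_j).$$
Within $1/\tau$ steps we reach an $S$ with $r_\Gamma(S)\le2\tau$. Since $\Phi(S_j)\le\Phi(S_0)$, it satisfies $\Delta_X(S)\ge\Delta_X(\Gamma)-2\tau$. By (1), $r_C(S)\le R(C)-R(\Gamma)+r_\Gamma(S)$. Now (7) gives the claim with $4\tau$ in place of $\tau$. ∎

### B. Choosing the Block Space

For a block space $U$ and stationary activities, let $\phi(U)$ be the density of $\log Z(U_B)$. Let $\mu$ be the block law proportional to $z^x$ on $U$, and put
$$g(S)=\dim S+\phi(S^\perp)-\phi(U).$$
By Lemma 1(a), $0\le g(S)\le\dim S$.

**Lemma 4.** *Let $0<8\epsilon\le R(C)-1+H_q(\delta)$ and $\sigma=\epsilon^{14}$. For every $\eta>0$ there are, in some extension, a block space $U$ and activities with the following properties, where $r=r_{C\cap U}$.*

*(i) $R(C\cap U)\ge3\epsilon$, and every $U_B$ is $\sigma$-spread.*

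*(ii) If $X$ is a block law on $U$ with $D(X\|\mu)\le\sigma$, then $\operatorname{wt}(X)\le\delta+O(\epsilon)$.*

*(iii) If in addition a check space $S$ has $\Delta_X(S)\ge r(S)-\sigma$, then $\epsilon\dim S\le\eta+(r(S)-g(S))^+$.*

*Properties (ii) and (iii) hold in every further extension.*

*Proof.* Let $h=(h_i)$ be bounded, nonnegative and stationary, with mean 1. Write $\phi_U(sh)$ for $\phi(U)$ at $z_i=q^{-sh_i}$. This is a convex, nonincreasing, 1-Lipschitz function of $s\ge0$, with values in $[0,1]$. For $s\ge\epsilon$, put
$$F_{U,h}(s)=\phi_U(sh)+\delta s+\epsilon s^2+R(C\cap U)-(1+\epsilon)\dim U-\epsilon^{-2}\operatorname{Var}h_0 .$$
Its minimizer is at most $2/\delta$. Let $\Psi$ be the supremum of $\min_sF_{U,h}(s)$ over all extensions and all $U,h$. The full space with $h=1$ gives $\Psi\ge H_q(\delta)+R(C)-1-\epsilon\ge7\epsilon$.

Choose $U,h$ whose minimum $F_*$ is at least $\Psi-\eta_0$, where $\eta_0$ will be sufficiently small in terms of $\epsilon,\delta,\eta$. Let $s_*$ be the minimizer. Evaluating at $s=\epsilon$ gives $R(C\cap U)\ge4\epsilon$ and $\operatorname{Var}h_0\le\epsilon^2$. Strong convexity gives
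$$F_{U,h}(s)\ge F_*+\epsilon(s-s_*)^2. \tag{8}$$
Put $v=\epsilon^4$, $s_\circ=(1-\epsilon v)s_*$ and $z_i=q^{-s_\circ h_i}$. We first prove (ii) and (iii) for this $U$, with $2\sigma$ and $\eta_0$ in place of $\sigma$ and $\eta$.

*The weight bound.* Let $Q(s)=\phi_U((1-v)sh)-\phi_U(sh)\ge0$. Let $\xi$ be constant on each block of $U$, with independent Bernoulli values of mean $\theta=\sqrt{\eta_0}$. Put $h'=h(1-v\xi)/(1-v\theta)$. Its mean is 1, and its variance exceeds that of $h$ by at most $8v^2\theta$.

Write the minimizer of $F_{U,h'}$ as $(1-v\theta)s$. Then
$$F_*+\eta_0\ge F_{U,h}(s)+\theta\big[Q(s)-v(\delta s+2\epsilon s^2)-8v^2\epsilon^{-2}\big].$$
By (8), $s-s_*\to0$ as $\eta_0\to0$, and the bracket is at most $\theta$. For small $\eta_0$ it follows that $Q(s_*)\le vs_*(\delta+O(\epsilon))$.

Let $\omega$ be the density of $\mathbb E\sum_ih_i\mathbf 1\{X_i\ne0\}$. Then $D(X\|\mu)=\phi_U(s_\circ h)-H(X)+s_\circ\omega$. Applying (4) to $U$ at the parameter $(1-v)s_*$ gives
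$$(1-\epsilon)vs_*\omega\le Q(s_*)+2\sigma .$$
Since $vs_*\ge\epsilon^5$, we get $\omega\le\delta+O(\epsilon)$. Finally, $\operatorname{wt}(X)\le\omega+\mathbb E|h_0-1|\le\omega+\epsilon$.

*The dimension bound.* Put $V=S^\perp$. For $s\ge\max\{s_\circ,\epsilon\}$, Lemma 1(b) and (1) give
$$F_{V,h}(s)\ge F_*+g(S)-r(S)+\epsilon\dim S .$$

Suppose instead that $\epsilon\le s<s_\circ$. Let $P(s)$ be $F_{U,h}(s)$ with $\phi_U(sh)$ replaced by $H(X)-s\omega$. Then $P$ is convex and $P(s_*)\le F_*$. By (8),
$$P(s_\circ)\ge F_*+\epsilon^{13}-2\sigma\ge F_*+2\sigma .$$
Convexity forces $P(s)\ge F_*+2\sigma$. By (4),
$$F_{V,h}(s)\ge P(s)+\Delta_X(S)-r(S)+\epsilon\dim S\ge F_*+\epsilon\dim S .$$
Since $\min_sF_{V,h}\le F_*+\eta_0$, these two cases prove (iii).

*Spreadness.* In each block choose $U^1_B\subseteq U_B$ maximizing $\log Z(U_B^1)-\sigma\dim U^1_B$. It is $\sigma$-spread. Write $U^1=S_0^\perp$. Then $\phi(U)-\phi(U^1)\le\sigma\dim S_0$, so $r(S_0)-g(S_0)\le\sigma\dim S_0$.

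Apply the dimension bound to $S_0$, with $X$ equal to $\mu$ conditioned on $U^1$. This gives $\dim S_0\le2\eta_0/\epsilon$. Now replace $U$ by $U^1$, and identify check spaces on $U^1$ with those on $U$ that contain $S_0$. Each rate, dimension, deficiency and divergence in the statement, as well as $r$ and $g$, changes by at most $\dim S_0$. A sufficiently small $\eta_0$ gives the lemma. ∎

### C. Puncturing and Covering

Take $K=K(q,\sigma)$ from Lemma 1. Choose $\eta$ so small that $\kappa=2\eta/\epsilon^3$ satisfies $K\kappa\le\sigma$. Apply Lemma 4 and replace $C$ by $C\cap U$, which preserves (6). Call the blocks of $U$ *cells*, and let $\ell$ bound their length.

For a union $I$ of cells, let $\mathcal K_I$ be the space of functionals on $U_I$ that annihilate $C|_I$. On any coarsening these spaces form a check space with $r=0$. By Lemma 4(iii) with $X=\mu$, its dimension is at most $\eta/\epsilon$.

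Delete each cell independently with probability $p$. Let $\mathcal K_{I,p}\subseteq\mathcal K_I$ consist of the checks supported on retained cells. Deleting a retained cell $B$ lowers its dimension by the dimension of its projection $\mathcal K_{I,p}|_B$. Hence
$$-\frac d{dp}\mathbb E\dim\mathcal K_{I,p}=\frac1{1-p}\sum_{B\subseteq I}\mathbb E\dim\big(\mathcal K_{I,p}|_B\big).$$
Let $L_B$ be the increasing union of $\mathcal K_{I,p}|_B$ as $I$ exhausts $\mathbb Z$. These spaces form a check space $L$. Integrating in $p$ and applying Fatou's lemma along long coarsenings gives $\int_0^1\dim L\,dp\le\eta/\epsilon$. Fix $p\le\epsilon$ with $\dim L\le\eta/\epsilon^2$.

A tilde will denote the result of replacing the deleted coordinates by zero. Then $\tilde C_I$ contains the punctured image of $C_I$. Consequently $R(\tilde C)\ge2\epsilon$, and $\tilde r:=r_{\tilde C}\ge r$ on check spaces supported on retained cells. Put
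$$U'=\tilde U\cap L^\perp,\qquad C'=\tilde C\cap U' .$$
Every finitely supported check of $\tilde C$ has all its cell components in $L$. Therefore
$$\tilde C|_J\supseteq U'_J\quad\text{for every interval }J\text{ that is a union of cells}. \tag{9}$$

We call $L(y)$ the *labels* of $y$. For $y\in\tilde U_J$ put
$$f_J(y)=\min\{|y+c|:c\in C'_J\}.$$
Let $\bar f_J(\lambda)$ be the mean of $f_J$ over the coset of $U'_J$ with labels $\lambda$. The uniform laws on the spaces $\tilde C|_J$ are consistent. Their labels therefore define a stationary process, which we also denote by $\lambda$.

**Lemma 5.** *On a sufficiently long coarsening of the cells, $\mathbb E\bar f_J(\lambda)$ has density at most $\delta+O(\epsilon)$.*

*Proof.* Fix a sequence of long coarsenings. Adjoin $\lambda$ to the environment and pass to an ergodic component, which is an extension of the previous environment. By Fatou's lemma it suffices to bound the limit superior in each component.

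For a check space $S\supseteq L$ supported on retained cells, define a block law $X=X^S$ as follows. In each block of $S$, choose $y$ uniformly in $U$ subject to $L(y)=\lambda$. Then sample from $\mu$ conditioned on $S(X)=S(y)$. By Lemma 1(d),
$$D(X\|\mu)\le K\dim S,\qquad H(S(X))=\dim S-\dim L. \tag{10}$$
Call $S$ *admissible* if $\dim S\le\kappa$ and $g(S)-\tilde r(S)\ge-\dim L$. The space $L$ is admissible. For every admissible $S$, Lemma 4(ii) gives $\operatorname{wt}(X^S)\le\delta+O(\epsilon)$.

The punctured variable $\tilde X$ has full support on a coset of $U'$. Translating it into $U'$ defines $\Delta_{\tilde X}(C')$. We claim that, for every $\tau>0$, some admissible $S$ has $\Delta_{\tilde X}(C')<2\tau$.

Suppose an admissible $S$ does not. Apply Lemma 3 to $C'\subseteq U'$ and lift the resulting checks to $\tilde U$. By (1), this yields $S_1\supseteq L$ with
$$\Delta_X(S_1)-\dim L\ge\tilde r(S_1)-\tilde r(L)+\tau .$$
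Put $S^+=S+S_1$. Lemma 1(c) gives
$$H(S^+(X)\mid S(X))\ge\phi(S^\perp)-\phi((S^+)^\perp).$$
Combining this with (10), monotonicity of deficiency and submodularity of rank, we obtain
$$g(S^+)-g(S)\ \ge\ \Delta_X(S^+)-\dim L\ \ge\ \tilde r(S^+)-\tilde r(S)+\tau. \tag{11}$$

In particular, $\Delta_X(S^+)\ge r(S^+)-\kappa\ge r(S^+)-\sigma$, and $r(S^+)-g(S^+)\le\dim L$. Lemma 4(iii) now gives $\dim S^+\le(\eta+\dim L)/\epsilon\le\kappa$. So $S^+$ is admissible, and by (11) it increases $g-\tilde r$ by at least $\tau$. Since $g-\tilde r\le1$, this can happen only finitely often, which proves the claim.

For such an $S$, compare $\tilde X_J+C'_J$ with the uniform law on its label coset. Since $f_J$ is $C'_J$-invariant and $f_J(\tilde X_J)\le|X_J|$, inequality (5) bounds the limiting upper density of $\bar f_J(\lambda)$ by $\delta+O(\epsilon)+\sqrt{2\ell\tau\ln q}$. The cells do not depend on $\tau$, so we may let $\tau\to0$. ∎

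### D. Proof of Theorem 3

Let $\Pi_0$ be the partition from Lemma 5. Choose $m\ge1$ and $\theta>0$ with
$$(1-\epsilon)^m+\theta/\epsilon\le\epsilon^2/\ell .$$
Take successive long coarsenings $\Pi_1,\dots,\Pi_m$. Call a block $J$ with parent $I$ *complete* if restriction maps $\tilde C_I$ onto $\tilde C|_J$. This holds once $I$ reaches sufficiently far to the left of $J$. We can therefore make the incomplete blocks cover density at most $\theta$ at each level below $m$.

*The word.* Fix the environment and a top block $I^*\in\Pi_m$. Extend an echelon basis of $C'_{I^*}$ to one of $\tilde C_{I^*}$. Call the former generators *neutral*, and the others *label generators*.

Build a random $x\in\tilde C_{I^*}$ as follows. All label coefficients are independent and uniform. The blocks $J\in\Pi_0$ are then processed from left to right.

- With probability $\epsilon$, the neutral coefficients starting in $J$ are chosen uniformly.
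- Otherwise, they are chosen to make $x_J$ the lexicographically first minimum-weight word in its coset of $C'_J$.

*Equidistribution.* For a block $I$ of any level, let $Y^I$ be the contribution to $x_I$ of the generators starting before $I$, plus an independent uniform element of $\tilde C_I$. Put
$$\partial(I)=\dim U'_I-H(Y^I\mid L(Y^I))\in[0,|I|].$$

Let $J$ be a complete child of $I$, and let $I^-$ be the part of $I$ before $J$. Write $x_I=Y^I+\sum_u\hat m_uu$, where $u$ runs over the generators starting in $I$. We can realize
$$Y^J=Y^I_J+\Lambda M .$$
Here $M$ consists of the coefficients $\hat m_u$ starting in $I^-$, together with fresh uniform coefficients for the generators starting in $J$. The map $\Lambda$ encodes and then restricts to $J$.

The label coefficients in $M$ are uniform and independent of $Y^I$. The greedy rule uses only the current coset, so $M$ depends on $Y^I$ only through $Y^I_{I^-}$.

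Condition on $Y^I_{I^-}$, $L(Y^I_J)$ and $L(\Lambda M)$. Then $Y^I_J$ and $M$ are independent. The last condition involves only the label coefficients, and leaves them uniform on a coset of a subspace. List them first, followed by the neutral coefficients grouped by blocks of $\Pi_0$. In this order every $\epsilon_t$ of Lemma 2 is at least $\epsilon$. By completeness and (9), the restricted linear map has image $U'_J$. Since the conditioning determines $L(Y^J)$, Lemma 2 gives
$$\partial(J)\le(1-\epsilon)\big[\dim U'_J-H(Y^I_J\mid Y^I_{I^-},L(Y^I))\big].$$

The brackets are nonnegative, and their sum over all children is $\partial(I)$. If $\partial_j$ denotes the density of $\partial$ on $\Pi_j$, it follows that $\partial_j\le(1-\epsilon)\partial_{j+1}+\theta$. Hence $\partial_0\le\epsilon^2/\ell$.

*The word is light.* For $J\in\Pi_0$,
$$\mathbb E|x_J|\le\mathbb Ef_J(Y^J)+\epsilon|J| .$$
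The labels of $Y^J$ are distributed as those of a uniform word of $\tilde C_{I^*}$ on $J$. If $J$ is complete, they therefore have exactly the law of $\lambda$ on $J$. Apply (5) conditionally on the labels, followed by Cauchy–Schwarz and Lemma 5. The mean weight density of $x$ is at most
$$\delta+O(\epsilon)+\theta+\sqrt{\ell\,\partial_0\ln q}=\delta+O(\epsilon). \tag{12}$$

*The word is heavy.* Keep the lower levels fixed and let the top blocks grow. Each $J\in\Pi_0$ with $\tilde C_J\ne0$ has $x_J\ne0$ with probability at least $\epsilon/2$, given the earlier coefficients. These blocks have positive density, because $R(\tilde C)>0$. So $x$ starts within $o(|I^*|)$ of the left end, with probability tending to one.

By the definition of $\tilde C$, some word $c$ of $C$ punctures to $x$ on $I^*$ and to zero before $I^*$. It starts no later than $x$. Apply (6) from its start to the right end of $I^*$. By the ergodic theorem, the deleted coordinates occupy a fraction $p+o(1)$ of that interval, uniformly over the possible starting points. Thus
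$$|x|\ge(\delta'-p-o(1))|I^*|$$
with probability tending to one. Comparison with (12) gives $\delta'\le\delta+O(\epsilon)$. ∎

### E. Proof of Theorem 1

Suppose that $N_{t,d}(\delta)<q^{\alpha nd}$ for all $t$ and all large $d$. Choose $\alpha'>\alpha$, $0<\delta_1<\delta$ and $\theta>0$ with $R-\alpha'-2\theta>1-H_q(\delta_1)$.

Truncate the code after $T$ steps. At step $j$, impose $\lfloor\alpha'nj\rfloor-\lfloor\alpha'n(j-1)\rfloor$ independent uniformly random homogeneous $\mathbb F_q$-linear equations on $b_1,\dots,b_j$.

Call $t$ *bad* if, for some $d_1\le d\le T-t+1$, a message counted by $N_{t,d}(\delta)$ satisfies the equations of its $d$ steps. For large $d_1$ this has probability at most $\sum_{d\ge d_1}q^{1-(\alpha'-\alpha)nd}\le\theta$. Fix equations with at most $\theta T$ bad steps, and also impose $b_t=0$ at each bad step.

No remaining nonzero message has output weight at most $\delta nd$ in the first $d$ steps from its start, for any $d\ge d_1$ within the horizon. In particular, the encoder has a kernel of dimension at most $kd_1$ on these messages. For large $T$ their codewords therefore form a space of dimension at least $(R-\alpha'-2\theta)nT$.

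Theorem 3 supplies such a codeword with weight at most $\delta_1s$ in the first $s$ symbols from its start, where $s$ exceeds any prescribed constant. Its message starts no later than the codeword does. So the message has output weight at most $\delta_1s$ over some $d\ge s/n-1$ full steps from its start. For large $s$ this is a contradiction. ∎

## V. The Anytime Exponent of Linear Tree Codes

Logarithms are now binary. Theorem 1 provides many light words, but their error events might overlap heavily. We show that this cannot happen when the anytime exponent exceeds $R_0-R$.

Assume anytime reliability with exponent $\beta$. Write $w_0$ for the output law under zero input, and $y\cdot c$ for $y$ with its signs changed on the support of $c$. Then $w(y|c)=w_0(y\cdot c)$.

Let $\mathcal E(t,T)$ be the set of outputs in steps $[t,T)$ for which the posterior probability of $b_t=0$, given $b_{<t}=0$, is at most $1/2$ or is undefined. We need three facts.

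**(E1)** $w_0(\mathcal E(t,T))=O(2^{-\beta n(T-t)})$, uniformly in $t$.

Indeed, summing the bounds of Definition 2 bounds the error probability for $b_t$. By linearity and channel symmetry, $w_0(\mathcal E(t,T))$ is the probability that the true block has posterior at most $1/2$ given the true past. This is at most four times the corresponding MAP error probability.

**(E2)** If the messages of $c$ and $c'$ first differ at step $t$, then for every $y$ at least one of $y\cdot c$ and $y\cdot c'$ lies in $\mathcal E(t,T)$.

This holds because two different blocks cannot both have posterior above $1/2$.

**(E3)** Let $v$ be a symmetric channel with $D(v\|w)<\beta$. There is a $d_2$ such that, for every $T$, the union of the $\mathcal E(t,T)$ over $t\le T-d_2$ has $v_0$-probability at most $1/4$.

This follows from (E1) by a change of measure and Hoeffding's inequality for the log-likelihood ratio.

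By (E2) and (E3), all but a bounded number of message blocks can be decoded over such a $v$ with probability at least $3/4$. Hence its capacity satisfies $I(v)\ge R$. It follows that
$$\beta\le\inf\{D(v\|w):I(v)<R\},$$
which is the sphere-packing exponent. For $R\ge R_{\rm cr}$ this equals $E^*(R)$ [19], and we recover the known converse [8], [9].

Now let $R<R_{\rm cr}$. Fix a starting step and renumber it 0, with zero messages before it. Let $\Omega(d)=\sum\zeta^{|c|}$, summed over the messages of $d$ blocks with $b_0\ne0$, and put $\Omega(0)=1$.

**Lemma 6.** *If $R<R_{\rm cr}$ and $\beta>R_0-R$, then $\Omega(d)=O(2^{-\beta'nd})$ for every $\beta'<\beta$, uniformly in the starting step.*

*Proof.* Use the test channel
$$v(y|x)=\frac{\sqrt{w(y|x)}\,\big(\sqrt{w(y|0)}+\sqrt{w(y|1)}\big)}{1+\zeta}.$$
It has $I(v)=R_{\rm cr}$ and $D(v\|w)=R_0-R_{\rm cr}<\beta$. Put $\gamma=R_{\rm cr}-R>0$ and $\nu=\beta-R_0+R>0$. Fix $\theta>0$, and let $j_0=\lceil\theta d\rceil$ and $j_1=j_0+\lceil dR/\gamma\rceil$. All $o(d)$ terms below are uniform for $j_0\le j\le j_1$ and in the starting step.

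For $0\le t<d$, call an output $y$ of $d$ steps *$(t,j)$-fragile* if appending $j$ steps drawn from $v_0$ puts it in $\mathcal E(t,d+j)$ with probability at least $1/(2d)$. This property depends only on $y_{[t,d)}$.

Outside an event of probability $1/(4d)$, the appended log-likelihood ratio is at most $njD(v\|w)+o(d)$. Hence (E1) gives
$$w_0\big(y\text{ is }(t,j)\text{-fragile}\big)\le2^{-\beta n(d-t)-(\gamma+\nu)nj+o(d)}. \tag{13}$$

Let $\rho(y)$ be the least $j\in[j_0,j_1)$ for which $y$ is not $(t,j)$-fragile for any $t$. If there is no such $j$, put $\rho(y)=j_1$. We claim that for every $y$,
$$\#\{b\in\mathbb F_2^{kd}:\rho(y\cdot c(b))\le j\}\le2^{\gamma nj+o(d)}. \tag{14}$$

This is trivial for $j=j_1$. For $j<j_1$, take the messages with $\rho(y\cdot c(b))=j$. Extend each by $j$ uniform blocks, and send the new code symbols over $v$. By non-fragility and (E3), with probability at least $1/4$ none of the events $\mathcal E(t,d+j)$ with $t\le d+j-d_2$ occurs for the transmitted message.

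By (E2), the fixed sequence $y$ and the new outputs then identify all but $d_2$ blocks. Guessing the rest gives a block code for $nj$ uses of $v$ whose success probability is bounded below. By the strong converse [19, Sec. 5.8], it has at most $2^{njR_{\rm cr}+o(d)}$ messages. Dividing by $2^{kj}$, and summing over the values of $\rho$ up to $j$, proves (14).

Now expand
$$\Omega(d)=\sum_{b:\,b_0\ne0}\ \sum_y\sqrt{w_0(y)\,w_0(y\cdot c(b))}.$$
Call $(y,b)$ *balanced* if every prefix of $y$ has log-likelihood ratio between $c(b)$ and $0$ at most $d^{2/3}$ in absolute value. For fixed $b$, the normalized summands make the increments of this ratio independent, bounded and symmetric. By Kolmogorov's inequality, balanced pairs contribute at least half the sum for large $d$. Each contributes at most $2^{o(d)}w_0(y)$. The involution $(y,b)\mapsto(y\cdot c(b),b)$ preserves both balance and the summand.

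First consider balanced pairs with $\rho(y)=\rho(y\cdot c(b))=j_0$. By (E2), at the cost of a factor 2 we may assume $y\in\mathcal E(0,d)$. By (14) and (E1), these pairs contribute at most $2^{-(\beta-\theta)nd+o(d)}$.

For the remaining balanced pairs, we may similarly assume that $j=\rho(y)\ge\rho(y\cdot c(b))$ and $j>j_0$. Then $y$ is $(t,j-1)$-fragile for some $t<d$. If $t>0$, its first $t$ steps have a competitor with $b_0\ne0$ whose log-likelihood ratio is $o(d)$. This prefix event has probability at most $2^{o(d)}\Omega(t)$, and it is independent of fragility.

Multiply this bound by (13) and (14), and sum over $j$ and $t$. We obtain
$$\Omega(d)\le2^{-(\beta-\theta)nd+o(d)}+2^{-\nu\theta nd+o(d)}\max_{t<d}\Omega(t)2^{-\beta n(d-t)} .$$
Thus $a_d=\Omega(d)2^{(\beta-2\theta)nd}$ satisfies $a_d\le1+\frac12\max_{t<d}a_t$ for all large $d$. Since $\Omega(d)\le2^{kd}$, the sequence $a_d$ is bounded uniformly in the starting step. ∎

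*Proof of Theorem 2.* It remains to treat $R<R_{\rm cr}$, where
$$E^*(R)=\min_{\delta_{\rm GV}(R)\le\delta\le1/2}\big[\delta\log(1/\zeta)-H_2(\delta)+1-R\big]\ge R_0-R .$$
Suppose $\beta>E^*(R)$, so that Lemma 6 applies. Let $\delta\in(\delta_{\rm GV}(R),1/2]$ and $0\le\alpha<H_2(\delta)-1+R$. By Theorem 1, for arbitrarily large $d$ there is a starting step with
$$\Omega(d)\ge2^{\alpha nd}\zeta^{\delta nd}.$$
Lemma 6 gives $\beta\le\delta\log(1/\zeta)-\alpha$. Optimizing over $\alpha$ and $\delta$ yields $\beta\le E^*(R)$, a contradiction. ∎

## VI. A Control Example

The cart–stick balancer simulated in [5] uses a binary symmetric channel with crossover probability $0.01$. Here $R_x\approx0.352$ and $R_{\rm cr}\approx0.559$, so the simulated rates $1/2$ and $1/5$ both lie below the critical rate.

At rate $1/2$, Theorem 2 gives $E^*\approx0.238$. The exponent reported there for sequential decoding is therefore the best possible for any linear code and any decoder. At rate $1/5$, the optimum is $E^*\approx0.566$, against the reported $0.538$.

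## VII. Discussion

Random LTI codes are optimal among all linear tree codes, both in asymptotic distance and in anytime exponent over the channels considered here. Time variation and algebraic structure can reduce complexity, but they cannot improve these two parameters. In particular, the algebraic-geometry gain over the GV bound [11] has no counterpart for linear tree codes.

The proof uses compactness and gives no useful estimate of the delay at which a light word first appears. It therefore does not exclude gains over a fixed finite range of delays. It also relies on linearity throughout Section IV. Whether nonlinear tree codes obey the same bounds remains open.
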